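# Forgetting at the First Zero: Overparameterized Recurrent Neural Nets Need Not Learn Low Dimensional State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparameterized Recurrent Neural Network (RNN) can fit short sequences in many ways, and the training algorithm decides how it behaves on long ones. A leading explanation of why Gradient Descent (GD) often extrapolates is that it favors low dimensional state spaces. We show that this explanation fails for linear RNNs with real diagonal transition matrices, even with unlimited white-noise data, and we determine what is learned instead. Our results cover slowly varying teachers of every dimension, including all slowly varying two-state teachers whose impulse response changes sign. For any training length $k\ge4$ and any student dimension $d\ge k-1$, gradient flow from small random input and output weights converges to zero loss using exactly $k-1$ states. We give the learned impulse response in closed form. For large $k$ it follows the teacher up to the teacher's first zero, far beyond the training length, and vanishes afterwards. The student thus chooses a high dimensional solution with shorter memory over an exact two-dimensional one. The proof follows the whole trajectory and rests on an extremal property of approximations with real poles.

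## 1 Introduction

A Recurrent Neural Network (RNN) trained on sequences of length $k$ is usually applied to longer ones. If its state space is large, the training data do not determine its behavior beyond step $k$. Success on longer sequences must then come from a bias of the training algorithm, a phenomenon known as *implicit extrapolation*.

Early analyses attributed this phenomenon to a preference for short-term memory (Emami et al., 2021; Cohen-Karlik et al., 2022). Cohen-Karlik et al. (2023) proposed instead that Gradient Descent (GD) prefers a low dimensional state space, and that this preference prevails when the two conflict. They proved that a linear student of any dimension extrapolates once $k$ exceeds twice the teacher's dimension. Their theorem assumes that training reaches zero loss, and that teacher and student are *balanced*, meaning that input and output weights coincide. Their experiments suggest that the conclusion extends to unbalanced teachers and small random initializations.

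In this paper we study that extension for students with real diagonal transition matrices. We train all parameters by Gradient Flow (GF), starting from random poles and small random input and output weights. The teacher is a finely sampled continuous-time system whose impulse response changes sign. We assume neither convergence nor boundedness of the trajectory.

Our main result identifies the limit of GF. States are recruited one at a time. Each of the first $k-2$ travels to a common location, where their poles merge, and one further state removes the remaining loss. The learned response is close to an explicit positive function. As $k$ grows, this function converges to the teacher's response cut off at its first zero. For example, take the stable two-state teacher with impulse response
$$6(1-2s)^j-5(1-s)^j,\qquad j=0,1,2,\dots$$
The student can represent it exactly. Yet for every $k\ge 4$, if $s$ is small, GF reaches zero loss with $k-1$ states and with extrapolation error greater than $1$. No training length that depends only on the teacher's dimension can therefore guarantee extrapolation.

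The order of quantifiers matters. The sampling step $s$ is small given $k$, and the input and output weights are small given everything else. We make no claim about dense or complex transition matrices.

## 2 Related Work

The closest work is that of Cohen-Karlik et al. (2023). They analyze symmetric transition matrices, and use diagonal students in the corresponding experiment. Their proof reads a balanced impulse response as the moment sequence of a positive measure. Our teachers are unbalanced, so their theorem is not contradicted. What fails is the general principle drawn from it.

Two later works find other obstacles to extrapolation. Slutzky et al. (2025) prove that specially chosen training sequences can spoil the implicit bias of a diagonal student. Their main analysis concerns a particular teacher and frozen input and output weights. Kamber and Parhi (2026) observe empirically that large learning rates harm length generalization. The failure proved here occurs with white inputs, infinitesimal steps and all weights trained. It also differs from the limitations of real diagonal models shown by Ran-Milo et al. (2024), since our example is realizable with two real states and moderate weights.

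Sequential activation from small initialization is well studied (Li et al., 2021; Jacot et al., 2021). Our logarithmic clock for dormant states follows Pesme and Flammarion (2023). The additional difficulty here is that the plateaus with two or more active states lie at infinity in parameter space, where poles coincide and residues diverge.

Coalescing exponents are a classical feature of approximation by exponential sums (Braess, 1986). Nørsett and Wolfbrandt (1977) showed that, among real-pole rational approximations of maximal order to the exponential, the error constant is smallest when all poles coincide. Lemma 4 is an analogue of their result. Lemma A.2 uses a standard total positivity argument (Karlin, 1968), and Theorem 6 uses the Poisson smoothing of Szász (1950).

## 3 Linear Recurrent Neural Networks

A single-input single-output linear RNN with parameters $(A,B,C)$ convolves its input with its *impulse response* $(CA^jB)_{j\ge0}$. Our student has $A=\operatorname{diag}(a_1,\dots,a_d)$, and $B,C$ have entries $b_i,c_i$. All parameters are real. We call $a_i$ the *pole* of state $i$ and $\rho_i=b_ic_i$ its *residue*. The student's impulse response is $f_j=\sum_i\rho_ia_i^j$.

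The teacher is the Euler discretization, with step $s>0$, of a continuous-time system $(M,\hat B,\hat C)$ of dimension $\hat d$. Its impulse response $h$ and its *profile* $\varphi$ are
$$h_j=\hat C(I+sM)^j\hat B,\qquad \varphi(t)=\hat Ce^{tM}\hat B .$$
Thus $h_j\approx\varphi(sj)$. The matrix $M$ is arbitrary, and we assume $\varphi(0)>0$. The case $\varphi(0)<0$ follows by changing the signs of $C$ and $\hat C$.

Let $\Sigma\in\mathbb R^{k\times k}$ be the second moment matrix of the time-reversed training inputs, and equip $\mathbb R^k$ with $\langle u,w\rangle=u^\top\Sigma w$. Writing $h,f$ also for the first $k$ terms of the responses, the square loss is
$$\mathcal L=\tfrac12\|e\|^2,\qquad e=h-f .$$
White inputs give $\Sigma=I$, the population loss of Cohen-Karlik et al. (2023). We allow any $\Sigma$ near $I$, which covers large finite training sets as well.

Put $v(z)=(1,z,\dots,z^{k-1})$ and $E(z)=\langle e,v(z)\rangle$. In training time $\tau$, GF reads
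$$\dot a_i=\rho_iE'(a_i),\qquad \dot b_i=c_iE(a_i),\qquad \dot c_i=b_iE(a_i).\tag{1}$$
We initialize $a_i=\zeta_i$, $b_i=\epsilon\tilde b_i$ and $c_i=\epsilon\tilde c_i$. The numbers $\tilde b_i,\tilde c_i$ are fixed and satisfy $|\tilde b_i|\ne|\tilde c_i|$, as independent Gaussians do almost surely.

Our condition on the teacher involves the polynomials $p_n(\lambda)=\hat C(M+\lambda I)^n\hat B$.

**Definition 1.** The teacher is **$k$-rising** if $p_1,\dots,p_{k-1}$ all have real roots and their largest real roots satisfy $\lambda_1<\dots<\lambda_{k-1}$. It is **rising** if this holds for all $k$.

Each $p_n$ has leading coefficient $\varphi(0)$, and $p_{n+1}'=(n+1)p_n$. Hence $\lambda_{n+1}$ exists and exceeds $\lambda_n$ exactly when $p_{n+1}(\lambda_n)<0$. For a $k$-rising teacher the roots $\lambda_n$ are simple, and the condition is open.

**Proposition 2.** *In each of the following cases the teacher is rising, and $\varphi$ has a first positive zero, at which it changes sign.*

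*(a) $\hat d=2$ and $\varphi$ has a positive zero.*

*(b) $\varphi(t)=u_0e^{-\xi_0t}-\sum_{i=1}^{\hat d-1}u_ie^{-\xi_it}$, where $\hat d\ge2$, all $u_i>0$, and $\xi_i<\xi_0$ for $i\ge1$.*

*(c) $\varphi'(0)<0$, and $t_0=2\varphi(0)/|\varphi'(0)|$ satisfies $\|\hat C\|\|M\|\|\hat B\|(e^{t_0\|M\|}-1)\le|\varphi'(0)|/2$.*

The proof is in Appendix A.2. Case (c) puts no restriction on the spectrum. Any system whose profile crosses zero with negative slope satisfies it after $\hat B$ is replaced by $e^{tM}\hat B$, for $t$ shortly before the crossing.

## 4 Theoretical Analysis

Section 4.1 determines the limit of GF for a given training length. Section 4.2 describes how this limit behaves as the training length grows.

We identify $w\in\mathbb R^k$ with the linear functional on polynomials of degree less than $k$ given by $w(z^j)=w_j$. Then $v(a)$ is evaluation at $a$. For a list $y$ of $m\le k$ nodes, possibly repeated, let $\chi_y(z)=\prod_i(z-y_i)$. Let $W(y)$ be the span of the divided differences $v[y_1],\dots,v[y_1,\dots,y_m]$, which is the annihilator of the multiples of $\chi_y$. We write $y_S$ for a sublist, $y_{\setminus i}$ for $y$ without $y_i$, and $1^m$ for a list of $m$ ones.

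Let $v_j=v^{(j)}/j!$, let $Q_m$ be the orthogonal projection onto $W(1^m)^\perp$, and put $w_m=Q_mv_m(1)$. The vectors $w_0,\dots,w_{k-1}$ form an orthogonal basis.

The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ never depend on $s$, $d$, $\Sigma$ or the initialization. The symbols $o_\epsilon$ and $O_\epsilon$ refer to $\epsilon\to0$ with everything else fixed.

### 4.1 Gradient Flow Learns a Single Repeated Pole

Define
$$g_n(t)=e^{-\lambda_nt}\sum_{j=0}^{n-1}p_j(\lambda_n)\frac{t^j}{j!}.$$
All coefficients $p_j(\lambda_n)$ are positive. So $g_n>0$ on $[0,\infty)$, and realizing $g_n$ takes $n$ states.

**Theorem 3.** *Let $k\ge4$ and $0<\bar a<1$, and let the teacher be $k$-rising with $\lambda_{k-2}>0$. There are $\delta,s_0>0$ and a function $\omega$, with $\omega(s)\to0$ as $s\to0$, such that the following holds. Let $s<s_0$, $\|\Sigma-I\|\le\delta$ and $d\ge k-1$. Then for almost every $\zeta\in[-\delta,\bar a]^d$ and all sufficiently small $\epsilon$:*

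1. *GF converges to a point with zero loss.*
2. *At this point $k-1$ residues are bounded away from zero uniformly in $\epsilon$, and the others are $o_\epsilon(1)$. Of the $k-1$ corresponding poles, $k-2$ equal $1-s\lambda_{k-2}+O(s^{3/2})$.*
3. *The learned impulse response satisfies $\sup_{j\ge0}|f_j-g_{k-2}(sj)|\le\omega(s)$.*

The initial poles may be spread over the interval or drawn arbitrarily close to zero. None of $\delta,s_0,\omega$ depends on the student's dimension.

The proof rests on two lemmas. Lemma 4 describes the configurations of $n$ poles that match $n+1$ Taylor coefficients of $\varphi$. Lemma 5 shows that these configurations trap GF. Write poles as $a_i=1-sx_i$ and set
$$\Phi_j(x)=\hat CM^j\prod_i(M+x_iI)\hat B,\qquad \Phi=\Phi_0,\qquad J=-\Phi_1,\qquad N(x)=\prod_i(1+|x_i|).$$
The residues of $n$ distinct poles can always match $n$ Taylor coefficients. One more is matched when $\Phi(x)=0$, and $J(x)$ is then the error in the next. We have $\Phi(\emptyset)=\varphi(0)>0$, and appending a coordinate $\xi$ gives
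$$\Phi(x,\xi)=\xi\,\Phi(x)-J(x).\tag{2}$$
Call $x\in\mathbb R^n$ *admissible* if $\Phi(x_S)\ge0$ for every proper sublist. Let $U_n$ be the open set where all these inequalities are strict.

**Lemma 4.** *There is $\gamma\in(0,\varphi(0))$ such that, for $1\le n\le k-2$, every admissible $x\in\mathbb R^n$ with $|\Phi(x)|\le\gamma$ lies in $U_n$ and satisfies $J(x)\ge\gamma N(x)$.*

*Proof sketch (complete proof in Appendix A.3).* On the surface $\Phi=0$, moving two coordinates toward each other decreases $J$. The minimum is therefore at $(\lambda_n,\dots,\lambda_n)$, where $J=-p_{n+1}(\lambda_n)>0$. ∎

For $\theta>0$, define the compact set
$$\mathcal T_n=\big\{(a,f):\ a=1-sx\in[-2,2]^n,\ x\text{ admissible},\ f\in W(a),\ \|h-f\|\le\theta s^n\big\}.$$
Repeated poles are allowed, so $\mathcal T_n$ contains limits of students with diverging residues. Call $(a,f)$ *stationary* if $\langle h-f,v(\cdot)\rangle$ vanishes to order at least $m+1$ at each pole of multiplicity $m$.

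**Lemma 5.** *Fix $\theta$ small enough. For small $s$ and $1\le n\le k-2$:*

*(a) On $\mathcal T_n$ we have $x\in U_n$, $|1-a_i|\le\frac12$ and $f(\chi_{a_{\setminus i}})\ge s^n$ for every $i$.*

*(b) $\mathcal T_n$ contains exactly one stationary pair, and it is the unique minimizer of $\|h-f\|$. Its poles all equal one number $1-s(\lambda_n+O(s))$, and its residual is*
$$e^{(n)}=s^{n+1}\big(p_{n+1}(\lambda_n)\,w_{n+1}+O(s)\big).$$

*Proof sketch (complete proof in Appendix A.4).* Small loss forces $\Phi$ to be small, so Lemma 4 applies. A stationary pair with two distinct poles would fit the teacher more accurately than the lower bound on $J$ permits. ∎

*Proof sketch of Theorem 3 (complete proof in Appendix A.5).* Suppose $n$ states are active and lie in $\mathcal T_n$. By Lemma 5 they stay there and approach the stationary pair. Its nonzero residual makes the dormant states grow, and for almost every $\zeta$ exactly one of them wakes first. The new pole moves toward the others and lowers the loss enough to enter $\mathcal T_{n+1}$. This repeats until $n=k-2$. The merged pole then supplies $k-1$ degrees of freedom, and the residue of one more state supplies the last. ∎

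### 4.2 Longer Sequences Lead to Truncation at the First Zero

**Theorem 6.** *Suppose the teacher is rising and $\varphi$ changes sign at its first positive zero $t_*$. Let $\varphi^+(t)=\varphi(t)\mathbf 1\{t\le t_*\}$. Then, as $n\to\infty$,*
$$n/\lambda_n\to t_*,\qquad \sup_{t\ge0}|g_n(t)-\varphi^+(t)|\to0 .$$

*Proof sketch (complete proof in Appendix A.6).* The function $g_n$ is a Poisson average of Euler approximations to $\varphi$, stopped at time $n/\lambda_n$. ∎

Take $k$ large, then $s$ small, then $\epsilon$ small. By Theorems 3 and 6, the student is as close as we wish to the teacher for $t_*/s$ steps, a horizon that can exceed $k$ by any factor. Its response is as close as we wish to zero at all later steps.

**Corollary 7.** *Let $\hat A=\operatorname{diag}(1-2s,1-s)$, $\hat B=(1,1)^\top$ and $\hat C=(6,-5)$. For every $k\ge4$ and all small $s$, GF as in Theorem 3 reaches zero loss with $\sup_j|f_j-h_j|>1$, for every $d\ge k-1$.*

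*Proof.* Here $\varphi(t)=6e^{-2t}-5e^{-t}$. The teacher is rising by Proposition 2, with $\lambda_1=7$. The minimum of $\varphi$ is $-25/24$, whereas $f_j\ge-\omega(s)$ for all $j$. ∎

A student with at most $k-2$ states that matches $k$ terms of this teacher matches all of them, because the difference satisfies a linear recurrence of order $k$. GF thus recruits exactly the smallest number of states at which failure is possible.

## 5 Conclusion

We have determined the implicit bias of GF on real diagonal linear RNNs for an open class of slowly varying teachers in each dimension $\hat d\ge2$. Learning is greedy, in that states enter one at a time, but the number of states learned is set by the training length and not by the teacher. The solution extrapolates up to the teacher's first zero and discards the rest of its memory. The balanced-teacher assumption of Cohen-Karlik et al. (2023) therefore excludes a real obstruction.

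Several questions remain. We have not quantified $s_0$ in terms of $k$, and our results do not say what happens when the training sequences already include the sign change. We have not treated teachers that are not rising. Finally, the traps use the fact that the student's poles are real. Dense or complex transition matrices allow colliding poles to leave the real axis, and need a separate analysis.

## References

- D. Braess. *Nonlinear Approximation Theory*. Springer, 1986.
- E. Cohen-Karlik, A. Ben David, N. Cohen, A. Globerson. On the implicit bias of gradient descent for temporal extrapolation. AISTATS, 2022.
- E. Cohen-Karlik, I. Menuhin-Gruman, R. Giryes, N. Cohen, A. Globerson. Learning low dimensional state spaces with overparameterized recurrent neural nets. ICLR, 2023. arXiv:2210.14064.
- M. Emami, M. Sahraee-Ardakan, P. Pandit, S. Rangan, A. K. Fletcher. Implicit bias of linear RNNs. ICML, 2021.
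- A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933, 2021.
- A. Kamber, R. Parhi. Large learning rates impair length generalization. arXiv:2611.35584, 2026.
- S. Karlin. *Total Positivity*. Stanford University Press, 1968.
- Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. ICLR, 2021.
- S. P. Nørsett, A. Wolfbrandt. Attainable order of rational approximations to the exponential function with only real poles. *BIT* 17:200–208, 1977.
- S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. NeurIPS, 2023.
- Y. Ran-Milo et al. Provable benefits of complex parameterizations for structured state space models. NeurIPS, 2024. arXiv:2410.14067.
- Y. Slutzky, Y. Alexander, N. Razin, N. Cohen. The implicit bias of structured state space models can be poisoned with clean labels. NeurIPS, 2025. arXiv:2410.10473.
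- O. Szász. Generalization of S. Bernstein's polynomials to the infinite interval. *J. Res. Nat. Bur. Standards* 45:239–245, 1950.

## A Deferred Proofs

### A.1 Auxiliary Proofs

Throughout, $\delta<1/4$. Let $y=1-sx$ be a list of $m$ nodes in a fixed bounded interval. The polynomials $(z-1)^j\chi_y$, $0\le j<k-m$, form a basis of the annihilator of $W(y)$ that is continuous in $y$. Hence
$$\operatorname{dist}(h,W(y))\asymp\max_{0\le j<k-m}\big|h((z-1)^j\chi_y)\big|=\max_{0\le j<k-m}s^{m+j}|\Phi_j(x)|,\tag{3}$$
where an empty maximum is zero. If $f=\sum_{i\le n}\rho_iv(a_i)$, Newton's interpolation formula gives, for a polynomial $P$ of any degree,
$$\sum_{i\le n}\rho_iP(a_i)=\sum_{l=0}^{n-1}f(\chi_{(a_1,\dots,a_l)})\,P[a_1,\dots,a_{l+1}].\tag{4}$$

Write $R=\|e\|$, and let $G$ be the Euclidean norm of $\nabla\mathcal L$. Then $\dot R=-G^2/R$. GF exists for all time because $\int G^2\,d\tau$ is at most the initial loss.

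**Lemma A.1.** *Suppose $n$ of the states have poles in an interval of length $D$ and satisfy $|\rho_i\prod_{l\ne i}(a_i-a_l)|\ge\mu>0$, with the product taken over these states. Then, for each of them and each nonempty sublist $S$,*
$$|E(a_i)|\le G\sqrt{D^{n-1}/\mu},\qquad |E'[a_S]|\le |S|\,D^{n-|S|}G/\mu .$$

*Proof.* By (1), $G\ge\sqrt{2|\rho_i|}\,|E(a_i)|$ and $G\ge|\rho_iE'(a_i)|$. Use $|\rho_i|\ge\mu/D^{n-1}$ for the first claim. For the second, use $E'[a_S]=\sum_{i\in S}E'(a_i)/\prod_{l\in S\setminus i}(a_i-a_l)$. ∎

Put $a^*=2+k\varphi(0)$ and $\mathcal I=[-2\delta,a^*]$. For $\alpha\ne1$, let $\bar\rho_m(\alpha)Q_mv(\alpha)$ be the orthogonal projection of $w_m$ onto the line through $Q_mv(\alpha)$. Let $\bar e_m(\alpha)=w_m-\bar\rho_m(\alpha)Q_mv(\alpha)$ and $r_m=\|\bar e_m\|$. Differentiation gives
$$r_mr_m'=-\bar\rho_m\langle\bar e_m,v'(\alpha)\rangle.\tag{5}$$

**Lemma A.2.** *If $\delta$ is small, there is $c_*>0$ such that, for all $\|\Sigma-I\|\le\delta$ and $\alpha\in\mathcal I\setminus\{1\}$,*
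$$\langle w_m,v(\alpha)\rangle\ne0\quad(m\le k-1),\qquad (\alpha-1)\frac{r_m'(\alpha)}{r_m(\alpha)}\ge 2c_*\quad(m\le k-2).$$

*Proof.* Let $y,y'$ be lists of the same length, at most $k$. For $\Sigma=I$, the Cauchy–Binet formula writes
$$\det\big(\langle v[y_1,\dots,y_i],v[y'_1,\dots,y'_j]\rangle\big)_{i,j}$$
as a sum of products of Schur polynomials in $y$ and $y'$. One term equals $1$, and Schur polynomials have nonnegative coefficients. So the determinant is at least $1$ for nonnegative nodes. By compactness it stays positive for nodes in $\mathcal I$ and $\|\Sigma-I\|\le\delta$, if $\delta$ is small. Thus no nonzero vector of $W(y)$ is orthogonal to $W(y')$.

The vector $w_m$ lies in $W(1^{m+1})$ and is orthogonal to $W(1^m)$. It therefore cannot be orthogonal to $v(\alpha)$. This proves the first claim and shows that $\bar\rho_m\ne0$.

For $m\le k-2$, the vector $\bar e_m$ is nonzero, lies in $W(1^{m+1},\alpha)$ and is orthogonal to $W(1^m,\alpha)$. It therefore cannot be orthogonal to $v'(\alpha)$, so $r_m'\ne0$ by (5). Near $\alpha=1$,
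$$Q_mv(\alpha)=(\alpha-1)^m\big(w_m+(\alpha-1)Q_mv_{m+1}(1)+\cdots\big),$$
and the two displayed vectors are independent. Hence $r_m$ is $|\alpha-1|$ times a smooth positive function. So $(\alpha-1)r_m'/r_m$ extends continuously to $\alpha=1$ with value $1$. It never vanishes, and compactness gives $c_*$. ∎

**Lemma A.3.** *Let $1\le n\le k-2$ and $\sigma=s^{n+1}$. Fix a compact $\mathcal K\subset U_n$ and constants $\eta,K_0>0$. Suppose $n$ states have poles $a=1-sx$ with $x\in\mathcal K$ and joint response $f^\circ$. Suppose another state has pole $\alpha\in[-2\delta,1-\eta]$ and residue $\rho$, and that $\|h-f^\circ-\rho v(\alpha)\|\le K_0\sigma$. Then, for small $s$:*

*(i) $|\rho|\lesssim\sigma$, $\|h-f^\circ\|\lesssim\sigma$ and $(a,f^\circ)\in\mathcal T_n$;*

*(ii) $|E(a_1)|+\sum_{j=1}^n|E'[a_1,\dots,a_j]|\lesssim s^{1-n}G$;*

*(iii) $Q_{n+1}(h-f^\circ)=\sigma(\beta w_{n+1}+O(s))$ for some $\beta=O(1)$.*

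*Proof.* For $P=(z-a_1)\chi_a$ we have $h(P)=O(\sigma)$, $f^\circ(P)=0$ and $|P(\alpha)|\gtrsim1$. This bounds $\rho$, and (i) follows.

By (i), $f^\circ(\chi_{a_S})=s^{|S|}\Phi(x_S)+O(\sigma)$ for every proper sublist. In particular
$$\rho_i\prod_{l\ne i}(a_i-a_l)=f^\circ(\chi_{a_{\setminus i}})\gtrsim s^{n-1}.$$
Lemma A.1 with $D\asymp s$ gives (ii).

The same estimate and (4) give $f^\circ((z-1)^j)=O(s^j)$ for all $j<k$, and $h$ satisfies this bound too. Every $w\in\mathbb R^k$ equals $\sum_jw((z-1)^j)v_j(1)$, which gives (iii). ∎

### A.2 Proposition 2 (Rising Teachers)

(a) We first show that $\det(M+\lambda I)>0$ for $\lambda\ge\lambda_1$. This is clear if the eigenvalues of $M$ are not real. Otherwise call them $-\xi_1\le-\xi_2$. Then $\varphi'(t)+\xi_1\varphi(t)=p_1(\xi_1)e^{-\xi_2t}$. If $p_1(\xi_1)\ge0$, the function $e^{\xi_1t}\varphi(t)$ would be nondecreasing and have no positive zero. Hence $\lambda_1>\xi_1$, as required.

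By the Cayley–Hamilton theorem,
$$p_{n+1}(\lambda_n)=-\det(M+\lambda_nI)\,p_{n-1}(\lambda_n),$$
which is negative by induction on $n$. The zeros of $\varphi$ are simple because it is a nonzero solution of a second-order linear equation.

(b) For $\lambda>\xi_0$,
$$\frac{p_n(\lambda)}{(\lambda-\xi_0)^n}=u_0-\sum_{i\ge1}u_i\Big(\frac{\lambda-\xi_i}{\lambda-\xi_0}\Big)^n .$$
This increases in $\lambda$ from $-\infty$ to $\varphi(0)$ and strictly decreases in $n$. So its root increases with $n$. Also $e^{\xi_0t}\varphi(t)$ strictly decreases to $-\infty$.

(c) For $0\le t\le t_0$ and $j\le n$, the hypothesis gives $\hat CM(I+tM/n)^j\hat B\le\varphi'(0)/2$. Therefore
$$q_n(t):=\hat C(I+tM/n)^n\hat B=(t/n)^np_n(n/t)$$
has a zero in $(0,t_0]$, so $\lambda_n\ge n/t_0$. Taking $t=n/\lambda_n$ gives
$$p_{n+1}(\lambda_n)=\lambda_n^n\,\hat CM(I+M/\lambda_n)^n\hat B<0.$$
Likewise $\varphi'\le\varphi'(0)/2$ on $[0,t_0]$, so $\varphi$ has a simple first zero there. ∎

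### A.3 Lemma 4 (Coinciding Poles Minimize the Error)

Let $V_n$ be the closed set of admissible $x\in\mathbb R^n$ with $\Phi(x)=0$. It contains $(\lambda_n,\dots,\lambda_n)$.

We begin with a compactness observation. Consider a sequence of admissible points with $\Phi\to0$. Their coordinates are bounded below: they are at least $\lambda_1$ if $n\ge2$, and tend to $\lambda_1$ if $n=1$. Along a subsequence, the coordinates in some set $F$ converge to a list $y$, and the rest tend to $+\infty$. Then
$$\Phi_j(x)/N(x)\to\Phi_j(y)/N(y).\tag{6}$$
So $\Phi(y)=0$, the set $F$ is nonempty, and $y\in V_{|F|}$.

We show by induction that $J>0$ on $V_n$. For $n=1$ we have $V_1=\{\lambda_1\}$ and $J(\lambda_1)=-p_2(\lambda_1)>0$. Let $n\ge2$. If a proper sublist of $x\in V_n$ had $\Phi(x_S)=0$, then by (2) appending another coordinate would give $\Phi=-J(x_S)<0$. Hence $V_n=U_n\cap\{\Phi=0\}$. By (6) and the induction hypothesis, $J\to\infty$ at infinity in $V_n$. So $J$ attains its minimum there.

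At a minimizer, vary two coordinates, say $x_1,x_2$. Put
$$\psi_j=\Phi_j(x_3,\dots,x_n),\qquad X_i=\psi_0x_i+\psi_1,\qquad D=\psi_1^2-\psi_0\psi_2.$$
Since $x\in U_n$, the numbers $\psi_0,X_1,X_2$ are positive. Expanding gives $\psi_0\Phi=X_1X_2-D$. On the curve $\Phi=0$ we thus have
$$X_1X_2=D>0,\qquad J=\frac{D}{\psi_0^2}(X_1+X_2)+\text{const}.$$
A local minimum requires $X_1=X_2$. So all coordinates of the minimizer equal some $\lambda$, with $p_n(\lambda)=0$ and $p_j(\lambda)>0$ for $j<n$. The identity
$$p_n(\lambda+u)=\sum_{j=0}^n\binom nj p_j(\lambda)u^{n-j}\tag{7}$$
shows that $\lambda=\lambda_n$. By (2) the minimum is $-p_{n+1}(\lambda_n)>0$, which completes the induction.

Now (6) yields $\gamma_n>0$ such that $J\ge\gamma_nN$ at every admissible point with $|\Phi|\le\gamma_n$. Take $\gamma$ smaller than $\varphi(0)$ and every $\gamma_n$. Let $x$ be admissible with $|\Phi(x)|\le\gamma$. If a proper sublist had $\Phi(x_S)=0$, appending a coordinate would give $\Phi=-J(x_S)<-\gamma$. This is impossible for $x$ and for its sublists, so $x\in U_n$. ∎

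### A.4 Lemma 5 (Traps)

Implied constants in this proof do not depend on $\theta$. By (3), we may take $\theta$ so small that, for $a\in[-2,2]^n$,
$$\operatorname{dist}(h,W(a))\le\theta s^n\quad\Longrightarrow\quad|\Phi(x)|=O(\theta)\ \text{ and }\ |\Phi(x)|\le\gamma/2.\tag{8}$$

(a) Lemma 4 gives $x\in U_n$. Together with the term $j=1$ of (3), it also gives
$$s^{n+1}N(x)\lesssim\|h-f\|,\qquad\text{hence}\qquad sN(x)\lesssim\theta.\tag{9}$$
So $|1-a_i|\le\frac12$ for small $\theta$. Next,
$$f(\chi_{a_{\setminus i}})=s^{n-1}\Phi(x_{\setminus i})+O(\theta s^n).$$
If $\Phi(x_{\setminus i})>\gamma$, this exceeds $s^n$ for small $s$. Otherwise $n\ge2$, and Lemma 4 gives $J(x_{\setminus i})\ge\gamma$. Then $x_i\Phi(x_{\setminus i})\ge\gamma/2$ by (2) and (8). By (9), $\Phi(x_{\setminus i})\gtrsim s/\theta$, and the claim holds for small $\theta$.

(b) At $x=(\lambda_n,\dots,\lambda_n)$ the distance in (3) is $O(s^{n+1})$. So a minimizer exists, and by (a) all the inequalities defining $\mathcal T_n$ are strict there. Write
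$$f=\sum_y\sum_{j<m_y}\beta_{y,j}v_j(y),$$
where $y$ ranges over the distinct poles and $m_y$ is the multiplicity. Each top coefficient $\beta_{y,m_y-1}$ is nonzero, because $f(\chi_{a_{\setminus i}})\ne0$ for all $i$. Differentiating $\|h-f\|^2$ in the $\beta_{y,j}$ and in $y$ shows that every minimizer is stationary.

Now take any stationary pair. If $a_i\ne a_l$, then $f$ is the orthogonal projection of $h$ onto $W(a,a_i,a_l)$. By (3) and (9),
$$\|h-f\|\lesssim s^{n+2}N(x)^2\lesssim\theta s^{n+1}N(x),$$
which contradicts (9) for small $\theta$.

So all poles equal some $y=1-s\lambda$. For $n\ge2$, the condition $x\in U_n$ and (7) for $p_{n-1}$ give $\lambda>\lambda_{n-1}$. On that half-line $p_n$ is increasing, and $p_1$ is increasing everywhere. Since $|p_n(\lambda)|\lesssim\theta$, the number $\lambda$ lies in a fixed compact interval around $\lambda_n$ on which $p_n'>0$.

We have $h=\sum_{j<k}s^jp_j(\lambda)v_j(y)$. Stationarity says that $f$ is the projection of $h$ onto the span of $v_0(y),\dots,v_n(y)$, and that the coefficient of $v_n(y)$ in this projection vanishes. The latter condition has the form
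$$p_n(\lambda)+\sum_{n<j<k}s^{j-n}\kappa_j(1-s\lambda)\,p_j(\lambda)=0$$
with smooth functions $\kappa_j$. The left side differs from $p_n$ by $O(s)$ in $C^1$. So it has exactly one root in the interval, namely $\lambda_n+O(s)$. Projecting the terms $j>n$ of $h$ off that span gives the formula for $e^{(n)}$. ∎

### A.5 Theorem 3 (The Limit of Gradient Flow)

Set $e^{(0)}=h=\varphi(0)w_0+O(s)$, $\sigma_0=1$, and $\sigma_n=s^{n+1}$ for $n\ge1$. Let $R_n=\|e^{(n)}\|$ and $E_n(z)=\langle e^{(n)},v(z)\rangle$. By Lemmas 5 and A.2, for small $s$ and $0\le n\le k-2$,
$$R_n\asymp\sigma_n,\qquad |E_n|\gtrsim\sigma_n\ \text{ on }[-2\delta,(1+\bar a)/2].\tag{10}$$
Fix $K_0>\theta$ with $R_n\le K_0\sigma_n/2$ for all $n$. Then fix $\eta>0$ with
$$c_*\log\frac{1-\bar a}{2\eta}>\log\frac{2K_0}{\theta}.\tag{11}$$

**Step 1: the activation schedule.** Let $Z_0=0$. For $n=0,\dots,k-2$, let $\Delta_n$ be the first $t>0$ at which $|Z_n(\zeta_i)+tE_n(\zeta_i)|=1$ for some index $i$ not yet chosen. Call that index $i_{n+1}$, and put $Z_{n+1}=Z_n+\Delta_nE_n$. As long as there have been no ties, (10) gives $0<\Delta_n\lesssim1/\sigma_n$.

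We claim that ties occur only on a null set of $\zeta$. First, $Z_{n+1}$ is not identically $\pm1$. Write $Z_{n+1}=\langle u,v(\cdot)\rangle$ with $u=\sum_{l\le n}\Delta_le^{(l)}$. The leading terms of the $e^{(l)}$ are multiples of $w_0,w_2,w_3,\dots$, so $\langle u,w_1\rangle=O(s)$. On the other hand,
$$w_1=v'(1)-\nu(1)v(1),\qquad\text{where}\quad \nu(z)=\langle v(z),v'(z)\rangle/\|v(z)\|^2.$$
If $Z_{n+1}\equiv\pm1$, then $|\langle u,w_1\rangle|=|\nu(1)|$. This is close to $(k-1)/2$ for small $\delta$, a contradiction.

Given the order $i_1,\dots,i_{n+1}$, the polynomial $Z_{n+1}$ depends only on those coordinates of $\zeta$. A tie requires another coordinate to be a root of the nonzero polynomial $Z_{n+1}^2-1$. Fubini's theorem proves the claim. From now on we assume there are no ties.

**Step 2: dormant states and the induction.** Let $T=\log(1/\epsilon)$. Call a state *dormant* until $|\rho_i|$ first reaches $T^{-2}$. Over a time $O_\epsilon(T)$, dormant poles move by $o_\epsilon(1)$, and dormant states contribute $o_\epsilon(1)$ to $f$. With $Y_i=\int_0^\tau E(a_i)$, equation (1) gives
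$$b_i\pm c_i=\epsilon(\tilde b_i\pm\tilde c_i)e^{\pm Y_i}.$$
Hence a state wakes when $|Y_i|=T-\log T+O_\epsilon(1)$, and its residue then has the sign of $Y_i$. Moreover, $b_i^2+c_i^2=2|\rho_i|+O_\epsilon(\epsilon^2)$ at all times.

We prove the following statement for $n=0,\dots,k-2$.

> $(H_n)$ At some time $\tau_n=O_\epsilon(T)$, every state other than $i_1,\dots,i_n$ is dormant and has $Y_i=TZ_n(\zeta_i)+o_\epsilon(T)$. If $n\ge1$, the states $i_1,\dots,i_n$ form a pair $(a,f^\circ)\in\mathcal T_n$, and $R\le\theta s^n/2$.

$(H_0)$ holds with $\tau_0=0$ and $f^\circ=0$. Assume $(H_n)$, and call $i_1,\dots,i_n$ the *old* states.

**Step 3: the plateau.** Let $n\ge1$. By Lemma 5(a), the old pair can leave $\mathcal T_n$ only if $\|h-f^\circ\|$ reaches $\theta s^n$. Since $R$ does not increase, this cannot happen while the other states are dormant.

Lemma 5(a) also lets us apply Lemma A.1 with $\mu=s^n$ and $D=1$. Consequently, any limit of old pairs along which $\epsilon\to0$ and $G\to0$ is stationary. So outside any fixed neighborhood of the stationary pair, $G$ is bounded below uniformly in small $\epsilon$. Since $\int G^2$ is bounded, the time spent outside that neighborhood is $O_\epsilon(1)$.

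It follows that, until the next state wakes and for $\tau-\tau_n\le(\Delta_n+1)T$, every dormant state satisfies
$$Y_i=TZ_n(\zeta_i)+(\tau-\tau_n)E_n(\zeta_i)+o_\epsilon(T).$$
This also holds for $n=0$, where $e=h+o_\epsilon(1)$.

Thus $i_{n+1}$ wakes next, after a time $\Delta_nT+o_\epsilon(T)$. This time tends to infinity, so by then $R\le R_n+o_\epsilon(1)$. Denote the new state's pole by $\alpha$, its weights by $b,c$, and its residue by $\rho$. The sign of $\rho$ is that of $E_n(\zeta_{i_{n+1}})$. The remaining states have $|Z_{n+1}(\zeta_i)|<1$ and bounded $\dot Y_i$. During any further time $o_\epsilon(T)$ they stay dormant, with $Y_i=TZ_{n+1}(\zeta_i)+o_\epsilon(T)$.

**Step 4: the new state grows.** Fix a small $\kappa>0$, depending on $s$ and $\Sigma$ but not on $\epsilon$. While $|\rho|\le\kappa$ and $\alpha\in[-3\delta/2,(1+\bar a)/2]$, we have
$$\|h-f^\circ\|\le R_n+O(\kappa)+o_\epsilon(1).$$
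For $n\ge1$, the old pair therefore stays in $\mathcal T_n$. By uniqueness of the minimizer, it is as close to the stationary pair as we wish if $\kappa$ is small. In particular we may assume $x_i=\lambda_n+O(s)$.

By (10), for every $n\ge0$, the number $E(\alpha)$ then has the sign of $\rho$ and $|E(\alpha)|\gtrsim\sigma_n$. Hence
$$\frac{d|\rho|}{d\tau}=(b^2+c^2)|E(\alpha)|\gtrsim\sigma_n|\rho|,\qquad |\dot\alpha|\lesssim\sigma_n|\rho|,\qquad -\dot{\mathcal L}\ge|E(\alpha)|\frac{d|\rho|}{d\tau}.$$
So $|\rho|$ reaches $\kappa$ within time $O_\epsilon(\log T)$, while $\alpha$ moves by $O(\kappa)$ and stays in its interval. From then on $R\le R_n-\kappa'$, for some $\kappa'>0$ independent of $\epsilon$.

If the old pair is in $\mathcal T_n$, or if $n=0$, then $\|h-f^\circ\|\ge R_n$. At such later times, provided $\alpha\in\mathcal I$ and the other states are dormant, the triangle inequality gives
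$$|\rho|\gtrsim R_n-R\ge\kappa'.\tag{12}$$

**Step 5: reaching the first trap ($n=0$).** Let $\psi(\alpha)=\langle h,v(\alpha)\rangle/\|v(\alpha)\|$. At $s=0$ we have $\psi^2=\varphi(0)^2(\|w_0\|^2-r_0^2)$. By Lemma A.2 and its proof, $\psi$ is then positive on $\mathcal I$, and its only critical point there is a nondegenerate maximum at $1$. For small $s$ the same holds, with the maximum at $1+O(s)$. In particular $\rho>0$. Also $\rho\|v(\alpha)\|\le2\|h\|+o_\epsilon(1)$, so $\rho\lesssim1$.

We show that $\alpha$ stays in $\mathcal I$. At $\alpha=0$, $s=0$ and $\Sigma=I$, we have $\langle h-\rho v(\alpha),v'(\alpha)\rangle=\varphi(0)$ for every $\rho$. So for small $\delta$, we have $\dot\alpha>0$ whenever $|\alpha|\le2\delta$.

On $[2,a^*]$, for small $\delta$, we have $0<\nu\le k$ and $\|v(\alpha)\|\ge4\|v(1)\|$. The latter gives $b^2+c^2\le3\varphi(0)$. On this interval
$$E'(\alpha)=\nu(\alpha)E(\alpha)+\|v(\alpha)\|\psi'(\alpha)+o_\epsilon(1)\le\nu(\alpha)E(\alpha),$$
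and therefore
$$\frac{\dot\alpha}{\nu(\alpha)}\le\rho E(\alpha)=\frac14\frac{d}{d\tau}(b^2+c^2).$$
Crossing from $2$ to $a^*$ would require $\varphi(0)\le\frac34\varphi(0)$, which is false.

By (12), the point $(\alpha,\rho)$ thus stays in a compact set on which $\rho>0$. At a critical point of the one-state loss in this set, $\psi'(\alpha)=0$. The residual there has norm $\operatorname{dist}(h,W(\alpha,\alpha))=O(s^2)$. Hence $G$ is bounded below, uniformly in small $\epsilon$, while $R\ge\theta s/2$. After a time $O_\epsilon(1)$ we get $R\le\theta s/2$, and (3) gives $\alpha=1+O(s)$. This proves $(H_1)$.

**Step 6: reaching the next trap ($1\le n\le k-3$).** Write $\sigma=\sigma_n$ and $m=n+1$. We follow the flow from the end of Step 4 until $R\le\theta\sigma/2$. We also stop if $\alpha$ leaves $[-2\delta,1-\eta]$ or another state wakes, and show that neither happens.

*The old poles stay confined.* Apply (3) to the nodes $(a,\alpha)$ with $j=0,1$. This gives
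$$|(1-\alpha)\Phi(x)-sJ(x)|\le K_1s,\qquad |(1-\alpha)J(x)-s\Phi_2(x)|\le K_1,$$
where $K_1=O(K_0)$. Choose $N_0>2K_1/(\eta\gamma)$ large enough that $N(x)<N_0$ initially. While $x$ is admissible and $N(x)\le N_0$, these inequalities give $\Phi(x)=O(s)$ and $J(x)\le2K_1/\eta$ for small $s$. Lemma 4 then gives $x\in U_n$ and $N(x)<N_0$. By continuity, $x$ stays in the compact set
$$\mathcal K=\{x\text{ admissible}:\ |\Phi(x)|\le\gamma,\ N(x)\le N_0\}\subset U_n.$$
So Lemma A.3 and (12) apply.

*Calm times.* Call a time *calm* if $G^2\le s^{-1}\sigma^3|\rho|$. At a calm time, $G\lesssim s^{-1/2}\sigma^2$. Lemma A.3(ii), together with $a_i=1+O(s)$ and $R\lesssim\sigma$, gives $E^{(j)}(1)=O(s\sigma)$ for $j\le n$. That is, $e=Q_me+O(s\sigma)$. Also
$$|E(\alpha)|\le G/\sqrt{2|\rho|}\le s^{-1/2}\sigma^{3/2}\le\sqrt s\,\sigma.$$
By Lemma A.3(iii),
$$e/\sigma=\beta w_m-(\rho/\sigma)Q_mv(\alpha)+O(s),$$
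and this vector has inner product $O(\sqrt s)$ with $Q_mv(\alpha)$. Hence
$$\rho/\sigma=\beta\bar\rho_m(\alpha)+O(\sqrt s),\qquad e/\sigma=\beta\bar e_m(\alpha)+O(\sqrt s).$$
Using (5), the bound $R\ge\theta\sigma/2$ and Lemma A.2, we get
$$\dot\alpha=\rho\langle e,v'(\alpha)\rangle=R^2\Big(-\frac{r_m'(\alpha)}{r_m(\alpha)}+O(\sqrt s)\Big)\ge\frac{c_*R^2}{1-\alpha}.\tag{13}$$

*Other times.* We always have $|\dot\alpha|\lesssim\sigma|\rho|$. So at a time that is not calm,
$$G^2/R^2\gtrsim|\dot\alpha|/s.\tag{14}$$

*The new pole stays in range.* Combine (13) with $G^2\ge\dot\alpha^2$ at calm times, and use (14) otherwise. For small $s$ we obtain, at all times,
$$-\frac{d}{d\tau}\log R=\frac{G^2}{R^2}\ge\frac{c_*|\dot\alpha|}{1-\alpha}.$$
The total decrease of $\log R$ is at most $\log(2K_0/\theta)$. By (11), $\alpha$ cannot reach $1-\eta$. It moves left only at times that are not calm, so by (14) its total leftward motion is $O(s)$. It therefore cannot reach $-2\delta$ either.

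*The stage is short.* The gradient norm $G$ is bounded below independently of $\epsilon$: by (13) at calm times, and by (12) otherwise. So $R\le\theta\sigma/2$ after a time $O_\epsilon(1)$, and no other state wakes.

*The new pair lies in $\mathcal T_{n+1}$.* Only admissibility of $(x,\xi)$ needs checking, where $\xi=(1-\alpha)/s\ge\eta/s$. For a proper sublist of $x$ we have $\Phi(x_S)\gtrsim1$ and $J(x_S)=O(1)$, so $\Phi(x_S,\xi)>0$ by (2). For $x$ itself, (2), (8) and Lemma 4 give
$$\xi\,\Phi(x)=\Phi(x,\xi)+J(x)\ge\gamma/2.$$
This proves $(H_{n+1})$.

**Step 7: the last state ($n=k-2$).** Let $\mathcal K\subset U_n$ be a fixed compact neighborhood of $(\lambda_n,\dots,\lambda_n)$. Follow the flow from the end of Step 4 while $x\in\mathcal K$, $\alpha\in[-2\delta,1-\eta]$, and the other states are dormant with poles in $[-1,1]$. Lemma A.3 and (12) apply.

The polynomial $E$ has degree at most $n+1$. It is determined, with uniform bounds, by the numbers $E(a_1)$, $E'[a_1,\dots,a_j]$ for $j\le n$, and $E(\alpha)$. Indeed, at $s=0$ these amount to its Taylor coefficients at $1$ up to order $n$ and one value away from $1$. Therefore
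$$R\lesssim\big(s^{1-n}+|\rho|^{-1/2}\big)G\lesssim\big(s^{1-n}+(R_n-R)^{-1/2}\big)G.\tag{15}$$
The length of this part of the trajectory is
$$\int G\,d\tau=\int\frac RG\,|dR|\lesssim s^{1-n}R_n+\sqrt{R_n}\lesssim s^2+s^{(k-1)/2}\lesssim s^{3/2}.$$
So $x$ moves by $O(\sqrt s)$ and every pole moves by $O(s^{3/2})$. None of them leaves its range.

Since $R_n-R\ge\kappa'$, inequality (15) also shows that $R$ decays exponentially at a rate independent of $\epsilon$. Each dormant $Y_i$ thus changes by $O_\epsilon(1)$ over the entire future, and no further state wakes. The trajectory has finite length and $R\to0$, which proves part 1.

At the limit, $x_i=\lambda_n+O(\sqrt s)$. The old residues are bounded away from zero by Lemma 5(a), and the new one by (12). The remaining residues are at most $T^{-2}$ in absolute value. This proves part 2.

**Step 8: the learned response.** The last state and the dormant states have poles in $[-1,1]$. They contribute $O(\sigma_n)+dT^{-2}$ to each $f_j$.

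For the old states, apply (4) to $P=z^j$. By Lemma A.3(i) and the mean value theorem for divided differences, their contribution is
$$\sum_{l=0}^{n-1}\big(p_l(\lambda_n)+O(\sqrt s)\big)\,s^l\binom jl\,y_{j,l}^{\,j-l},\qquad y_{j,l}=1-s\big(\lambda_n+O(\sqrt s)\big).$$
As $s\to0$, this differs from $g_n(sj)$ by $o(1)$, uniformly for bounded $sj$. Since $\lambda_n>0$, both are $O\big((1+sj)^ne^{-\lambda_nsj/2}\big)$. The convergence is therefore uniform in $j$, which proves part 3. ∎

### A.6 Theorem 6 (Truncation at the First Zero)

The functions $q_n(t)=\hat C(I+tM/n)^n\hat B$ converge to $\varphi$ locally uniformly. Since $\varphi$ is positive on $[0,t_*)$ and changes sign at $t_*$, the smallest positive zero of $q_n$ tends to $t_*$. That zero is $n/\lambda_n$.

Let $X$ be a Poisson variable with mean $\lambda_nt$. By the definition of $g_n$,
$$g_n(t)=\mathbb E\big[\hat C(I+M/\lambda_n)^X\hat B\ \mathbf 1\{X<n\}\big].$$
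Because $n/\lambda_n\to t_*$ and $\varphi(t_*)=0$, the quantity inside the expectation equals $\varphi^+(X/\lambda_n)+o(1)$, uniformly in $X$.

The function $\varphi^+$ is bounded and Lipschitz, and $X/\lambda_n$ has mean $t$ and variance $t/\lambda_n$. For $t\le2t_*$ this gives
$$\mathbb E\,\varphi^+(X/\lambda_n)=\varphi^+(t)+O(\lambda_n^{-1/2}).$$
For $t>2t_*$ we have $\varphi^+(t)=0$, and Chebyshev's inequality gives $\Pr(X/\lambda_n\le t_*)\le2/(\lambda_nt_*)$. Both errors tend to zero uniformly in $t$. ∎
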